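# A Dichotomy for Simple Mechanisms and Threshold Prophet Inequalities under Graphical Dependencies on a Fixed Number of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple auctions and threshold stopping rules are approximately optimal for independent values, and they can be arbitrarily bad for two correlated values. Cai and Oikonomou, and then Livanos, Patton and Singla, showed that both guarantees survive in Markov Random Fields (MRFs) of bounded weighted degree. We prove a converse.

Fix the number of items, and consider any family of finitely supported value distributions specified by edge potentials alone, with vertex potentials and item values left free. We show that the following are equivalent: selling separately approximates the optimal revenue from an additive buyer; bounded menus earn some positive fraction of it; bounded menus earn a $1-\varepsilon$ fraction for every $\varepsilon$; a single-threshold prophet inequality holds; and every distribution in the family is, up to a bounded factor, pointwise dominated by a mixture of boundedly many product distributions, with the mixture having the same marginals. One parameter, the *ladder number*, determines the ratio of selling separately, the prophet ratio and the complexity of the domination up to polynomials. We also characterize the ratio of selling separately on such families up to a polynomial that does not depend on the number of items.

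## 1 Introduction

Most approximation results in Bayesian mechanism design assume independent values. A growing literature relaxes this assumption by proposing a model of limited dependence and showing that the classical guarantees extend to it. Each such result is a sufficient condition. We ask for a necessary and sufficient one.

**Auction Design.** A seller has $n$ items and faces one additive buyer. For independent values, the better of selling separately ($\mathrm{SRev}$) and selling the grand bundle ($\mathrm{BRev}$) earns a constant fraction of the optimal revenue $\mathrm{Rev}$ [BILW20]. Moreover, a menu whose size depends only on $n$ and $\varepsilon$ earns a $1-\varepsilon$ fraction [BGN17]. For arbitrarily correlated values, no bounded menu guarantees any positive fraction, even with two items [BCKW15, HN19].

**Prophet Inequality.** A gambler sees $n$ values in order and may keep one. For independent values, accepting the first value that reaches a suitable threshold earns half of the expected maximum [SC84]. Single thresholds can fail badly under correlation [ISW20].

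**Markov Random Fields.** An MRF has vertex potentials, which reweight individual items, and edge potentials, which create all of the dependence. Cai and Oikonomou [CO21] obtained $e^{O(\Delta)}$-approximations for both problems, where $\Delta$ is the maximum weighted degree. Livanos, Patton and Singla [LPS24] improved this to $O(1+\Delta)$.

These guarantees depend only on the edge potentials, and hold for all vertex potentials and all item values. However, $\Delta$ is not the right function of the edge potentials. Two perfectly correlated binary items have $\Delta=\infty$ and are harmless. Which edge potentials admit guarantees of this kind?

### 1.1 Our Results and Techniques

A *dependence class* is the family of finitely supported value distributions obtained from a collection of edge potentials by letting the vertex potentials and item values vary freely (Section 2.1). Hard constraints and unbounded alphabets are allowed. The MRFs of degree at most $\Delta$ form one such class. The mixtures of $r$ product distributions form another. The following notion combines the two.

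**Definition.** A distribution $\mu$ is *$(r,D)$-dominated* if $\mu\le e^{D}\nu$ pointwise, where $\nu$ is a mixture of at most $r$ product distributions and $\nu$ has the same one-dimensional marginals as $\mu$.

An MRF of degree $\Delta$ is $(1,4(n-1)\Delta)$-dominated, by [CO21, Lemma 2] and the chain rule. Our main result says that bounded dependence and a bounded latent variable are the only reasons why simple mechanisms work on a class.

**Theorem 1.1.** *Fix $n\ge2$ and a dependence class $\mathcal C$ on $n$ items. The following are equivalent. In (a)–(c) there is a single additive buyer.*

- *(a) Selling separately earns a fixed positive fraction of the optimal revenue throughout $\mathcal C$.*
- *(b) Menus of some fixed size earn a fixed positive fraction throughout $\mathcal C$.*
- *(c) For every $\varepsilon>0$, menus of some fixed size earn a $1-\varepsilon$ fraction throughout $\mathcal C$.*
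- *(d) Single-threshold stopping rules earn a fixed positive fraction of the expected maximum throughout $\mathcal C$.*
- *(e) There are $r$ and $D$ such that every distribution in $\mathcal C$ is $(r,D)$-dominated.*

Thus every class either suffers the full impossibility result of [HN19] or enjoys the near-optimal finite menus that [BGN17] found for independent items. The two problems studied side by side in [LPS24] also turn out to have the same boundary.

We prove Theorem 1.1 by showing that each condition is equivalent to the finiteness of the *ladder number* $L=L(\mathcal C)$. Informally, $L$ is the largest number of geometrically rarer levels on which two items can be made to agree. The quantitative statements below are also informative for a single finite MRF. Throughout, $n\ge 2$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants unless they carry a subscript.

**Structure.** The heart of the paper is the following theorem.

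**Theorem 1.2.** *Let $\mathcal C$ be a dependence class on $n$ items. If $L<\infty$, then every distribution in $\mathcal C$ is $(r,D)$-dominated with $r\le(2L)^{O_n(1)}$ and $D=O_n(L)$. Conversely, if every two-item marginal in $\mathcal C$ is $(r,D)$-dominated, then $L=O(r(1+D))$.*

**Auction Design.** Let $G$ be the supremum of $\mathrm{Rev}/\mathrm{SRev}$ over $\mathcal C$, for an additive buyer.

**Theorem 1.3.** *Let $\mathcal C$ be a dependence class on $n$ items.*

1. *If $\mathcal C$ has a ladder of height $K$, then $\mathrm{Rev}=\Omega(K^{1/3})\cdot\max\{\mathrm{SRev},\mathrm{BRev}\}$ for an additive buyer with some distribution in $\mathcal C$.*
2. *$G=O(nL)$. For a monotone subadditive buyer whose singleton values have a distribution in $\mathcal C$, selling the best single item is an $O(n^2L)$-approximation.*
3. *If $L<\infty$, then menus whose size depends only on $n$, $L$ and $\varepsilon$ earn $(1-\varepsilon)\mathrm{Rev}$ from an additive buyer throughout $\mathcal C$.*

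**Prophet Inequality.** Let $P$ be the worst ratio over $\mathcal C$ between the expected maximum and the reward of the best single threshold, for a fixed arrival order.

**Theorem 1.4.** *Every dependence class on $n$ items satisfies $\Omega(L/\log(2L))\le P\le O(n^2L\log n)$. In particular, $P=\infty$ if $L=\infty$.*

Theorem 1.1 follows from Theorems 1.2–1.4. We only need to add that item pricing is a menu of at most $2^n$ options, and that a menu of $m$ options earns at most $m\cdot\mathrm{BRev}$ [HN19, Proposition 3.1].

**Many Items.** The bounds above depend on $n$, so they do not replace the dimension-free bounds of [LPS24]. Our last result is uniform in $n$. Let
$$Z=\sum_iX_i-\max_iX_i$$
be the buyer's value for all items except her favorite, and let $T$ be the supremum of $\mathbb E[Z]/\mathrm{SRev}$ over $\mathcal C$. Bounding $\mathbb E[Z]$ is a standard way to prove that a simple mechanism is good. On a dependence class, this method loses at most a polynomial.

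**Theorem 1.5.** *For an additive buyer and a dependence class on any number of items, $G\le2+2T$ and $T=O(G^6)$.*

**High-level Technique.** Vertex potentials rescale the rows and columns of the joint probability matrix of two items. Any large submatrix that can be rescaled to have a dominant diagonal therefore produces a ladder, even if it originally carried very little probability. Ladders in turn produce hard instances for both problems.

For Theorem 1.2, we build candidate product measures from conditional distributions at a few support points. We show that among sufficiently many points, one is always dominated by a candidate built from the others, since otherwise the points form a ladder. The minimax theorem turns this into a fractional cover of the support. The candidates that dominate a given point form an interval in a single parameter, which lets us round to a finite mixture.

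### 1.2 Further Related Work

**Sufficient Conditions.** Besides MRFs, positive results are known for linear correlations [BDHS15, ISW20], pairwise independence [CGLW21], and dependence measured by a chromatic number [CFJ+26]. Gao et al. [GGPS25] extend $O(\Delta)$ guarantees to online combinatorial problems.

**Necessary Conditions.** The closest converse we know is due to Psomas, Schvartzman and Weinberg [PSW22]. They show that every distribution with a large revenue gap has a Hart–Nisan sequence in its support. Their condition concerns the geometry of the values in one distribution. Ours concerns the dependence itself, and it describes the good families explicitly.

**Matrix Parameters.** The ladder number resembles tropical rank [DSS05], with a quantitative margin. Our candidates resemble cross approximations of matrices [GT01], and our use of minimax resembles its use in sample compression [MY16]. We need no results from these papers.

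## 2 Model and Ladders

### 2.1 Dependence Classes

All distributions are finitely supported.

**Definition 2.1.** A *dependence class* on $n$ items is a nonempty family of distributions on $\mathbb R_+^n$ that is closed under two operations.

- *Reweighting:* multiply $\mu(x)$ by $\prod_ib_i(x_i)$, where $b_i\ge0$ and the total mass remains positive, and normalize.
- *Relabeling:* apply independent, possibly randomized, finitely valued maps to the coordinates.

To see the connection with MRFs, let $W\ge0$ be a function on $\Omega_1\times\dots\times\Omega_n$, such as $W=\exp(\sum_e\psi_e)$. The distributions
$$\mu(x)\propto\sum_tW(t)\prod_ia_i(t_i,x_i),$$
with $a_i\ge0$ finitely supported, form a class. They are the value distributions of the MRFs with edge potentials $\psi_e$ in which vertex $i$ has type $(t_i,x_i)$ and potential $\ln a_i$. Unions of classes are classes. Every class is a union of classes of this form, since we may take $W=\mu$.

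A class is closed under conditioning on the values of some coordinates. Its marginals on a fixed set of coordinates again form a class. We write $X\in\mathcal C$ when the distribution of $X$ lies in $\mathcal C$.

### 2.2 Auction Design Model

For an additive buyer, a menu is a set of options $(q,p)\in[0,1]^n\times\mathbb R_+$, together with the null option $(0,0)$. A buyer with values $x$ maximizes $q\cdot x-p$ and breaks ties in the seller's favor. For a subadditive buyer, $q$ is replaced by a lottery over sets.

Write $R_i=\max_ss\Pr[X_i\ge s]$. For an additive buyer, $\mathrm{SRev}=\sum_iR_i$.

### 2.3 Ladders

**Definition 2.2.** A *ladder of height $K$* consists of $Y\in\mathcal C$ and two coordinates $i\ne j$ with values in $[K]$ such that, for all $k\in[K]$,
$$\Pr[Y_i=Y_j=k]\ge2^{-k-1}\qquad\text{and}\qquad\Pr[\max\{Y_i,Y_j\}=k]\le2^{2-k}.$$
The *ladder number* $L\ge1$ is the supremum of the heights of ladders.

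We find all of our ladders with the following criterion.

**Lemma 2.3.** *Let $X\in\mathcal C$ and $i\ne j$. Let $B_{ab}=\mathbb E[u_a(X_i)v_b(X_j)]$ for nonnegative functions $u_a,v_b$, where $a,b\in[K]$. Suppose that, for some $A\ge1$,*
$$B_{aa}=1,\qquad B_{ab}\le A\ \ (a<b),\qquad B_{ab}\le(64A)^{-(a-b)}\ \ (a>b).$$
*Then $L\ge K$.*

*Proof.* Multiply $u_a$ by $(8A)^a2^{-a/2}$ and $v_b$ by $(8A)^{-b}2^{-b/2}$. Now $B_{kk}=2^{-k}$ and
$$B_{ab}\le8^{-|a-b|}2^{-(a+b)/2}\le4^{-|a-b|}2^{-\max\{a,b\}}.$$
The entries with $\max\{a,b\}=k$ sum to at most $2^{1-k}$, and the sum of all entries lies in $[1/2,2]$.

Reweight coordinate $i$ by $\sum_au_a$, and relabel $x$ as $a$ with probability proportional to $u_a(x)$. Do the same for coordinate $j$ using the $v_b$. The resulting pair has distribution proportional to $B$, so it is a ladder. ∎

As a first consequence, two items can be large together at only a few scales.

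**Lemma 2.4.** *Let $X\in\mathcal C$ and $i\neq j$, with $R_i,R_j\le1$. For $k\in\mathbb Z$, put $\lambda^{ij}_k=2^k\Pr[X_i\ge2^k,\,X_j\ge2^k]$. For $0<\lambda\le1/2$,*
$$\big|\{k:\lambda_k^{ij}\ge\lambda\}\big|=O\big(L\log\tfrac1\lambda\big)\qquad\text{and}\qquad\sum_{k:\ \lambda_k^{ij}<\lambda}\lambda^{ij}_k=O\big(L\lambda\log\tfrac1\lambda\big).$$
*In particular, $\mathbb E[\min\{X_i,X_j\}]=O(L)$.*

*Proof.* Let $s_1<\dots<s_K$ be numbers of the form $2^k$ with $\lambda^{ij}_k\ge\lambda$, spaced so that $s_{a+1}\ge(128/\lambda)^2s_a$. Put $I_a=[s_a,4s_a/\lambda)$. Then
$$p_a:=\Pr[X_i,X_j\in I_a]\ge\frac{\lambda}{s_a}-\frac{2\lambda}{4s_a}=\frac{\lambda}{2s_a}.$$
Take $u_a=v_a=\mathbf 1_{I_a}/\sqrt{p_a}$. Then $B_{aa}=1$, and for $a\ne b$,
$$B_{ab}\le\frac{2\sqrt{s_as_b}}{\lambda\max\{s_a,s_b\}}\le64^{-|a-b|}.$$
Lemma 2.3 gives $K\le L$, which proves the first bound. The second follows by applying the first to $\lambda/2,\lambda/4,\dots$. Finally, $\lambda_k^{ij}\le1$ and $\mathbb E[\min\{X_i,X_j\}]\le\sum_k\lambda_k^{ij}$, so the last claim follows by taking $\lambda=1/2$. ∎

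## 3 The Structure of Classes without Tall Ladders

In this section we prove Theorem 1.2, beginning with the easier direction.

### 3.1 Domination Bounds the Ladder Number

Suppose that the two coordinates of a ladder of height $K$ are $(r,D)$-dominated. Write the weights of the mixture as $m_z=4\cdot2^{-k_z}$, with $k_z$ real. Both marginals give level $k$ probability at most $4\cdot2^{-k}$. Hence component $z$ gives the point $(k,k)$ mass at most
$$\min\{m_z,\ 16\cdot4^{-k}/m_z\}=4\cdot2^{-k}\cdot2^{-|k-k_z|}.$$
The ladder gives this point mass at least $2^{-k-1}$, so
$$1\le\sum_z\min\{1,\ 8e^D2^{-|k-k_z|}\}.$$
Summing over $k\in[K]$ gives $K=O(r(1+D))$.

### 3.2 Covers

Let $\mu$ have marginals $\mu_i$. On the product of their supports, put $w(x)=\mu(x)/\prod_i\mu_i(x_i)$, with the convention $\ln0=-\infty$. For positive functions $g=(g_1,\dots,g_n)$, define
$$\phi^g_x(h)=\sum_i\min\{\ln g_i(x_i),h\}-h.$$
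This function of $h$ is concave and attains its maximum at $h=\max_i\ln g_i(x_i)$. For $n\ge2$ it tends to $-\infty$ in both directions.

**Definition 3.1.** A *cover* of $\mu$ with slack $\gamma\ge0$ consists of positive functions $g_i$ with $\mathbb E[g_i(X_i)]\le1$ and a finite set $H\subset\mathbb R$ of *levels*, such that
$$\ln w(x)\le\gamma+\max_{h\in H}\phi_x^g(h)\qquad\text{for all }x.$$

**Lemma 3.2.** *If $\mu$ has a cover with $r$ levels and slack $\gamma$, then $\mu$ is $(r+1,\gamma+\ln r)$-dominated.*

*Proof.* For $h\in H$, consider the product measure
$$\nu_h(x)=e^{-h}\prod_i\mu_i(x_i)\min\{g_i(x_i),e^h\}.$$
Its $i$-th marginal is at most $\mu_i$, because $e^{-h}\min\{g_i,e^h\}\le1$ and every other factor has mass at most one. So $\nu'=\frac1r\sum_h\nu_h$ has marginals $\nu'_i\le\mu_i$. The cover gives $\mu\le re^\gamma\nu'$.

The measures $\mu_i-\nu_i'$ have a common mass $m$. If $m>0$, add $m^{1-n}\prod_i(\mu_i-\nu'_i)$ to $\nu'$. The result is a mixture of at most $r+1$ products with marginals $\mu_i$. ∎

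It remains to prove the following.

**Lemma 3.3.** *In a class on $n$ coordinates with no ladder taller than $L$, every distribution has a cover with at most $r_n=(2L)^{O_n(1)}$ levels and slack $\gamma_n=O_n(L)$.*

### 3.3 Proof of Lemma 3.3

We use induction on $n$. For $n=1$, take $g_1=1$, $H=\{0\}$ and slack zero. Now let $n\ge2$, let $r'$ and $\gamma'$ be valid for all smaller numbers of coordinates, and fix $\mu$ in the class. Below, $S$ ranges over the nonempty proper subsets of $[n]$.

**Using the induction hypothesis.** Fix a cover $(g^S,H^S)$ of each marginal $\mu_S$, and let $H_0=\bigcup_SH^S$. Then $|H_0|\le2^nr'$. Write $w_S=\mu_S/\prod_{i\in S}\mu_i$.

For each $y\in\operatorname{supp}\mu$, the distribution of the coordinates outside $S$ given $X_S=y_S$ also has a cover. In that cover, bound one of the minima by $h$ and each of the others by $\ln g_i$. This shows that the conditional distribution is at most $e^{\gamma'}$ times a product of measures of mass at most one. Let $g_i^{S,y}$ be the densities of these measures with respect to $\mu_i$. They have mean at most one, and
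$$w(x)\le e^{\gamma'}\,w_S(x_S)\prod_{i\notin S}g_i^{S,y}(x_i)\qquad\text{whenever }x_S=y_S.\tag{1}$$

**Candidates.** Set
$$K=L+1,\qquad\gamma=2\gamma'+n\ln K+K\ln64,\qquad N=(2n+1)K\big(n+2^n(|H_0|+1)\big).$$
Let $F$ be a list of fewer than $N$ support points, with repetitions allowed. Define $g_i^F$ to be the pointwise maximum of the constant $1$, all $g_i^S$ with $i\in S$, and all $g_i^{S,y}$ with $i\notin S$ and $y\in F$. Its mean is at most $2^nN$.

For a support point $x$, let
$$J(x,F)=\{h:\ \ln w(x)\le\gamma+\phi_x^{g^F}(h)\}.$$
This is a compact interval, possibly empty. Let $H(F)$ consist of $H_0$ and the left endpoints of the nonempty intervals $J(y,F-y)$ for $y\in F$. Here $F-y$ deletes one occurrence of $y$. We say that $F$ *catches* $x$ if $J(x,F)$ meets $H(F)$.

**Claim 3.4.** *In every list $E=(y^1,\dots,y^N)$ of support points, some $y^k$ is caught by $E-y^k$.*

*Proof.* Suppose not. Write
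$$\rho_i(k)=\ln g_i^{E-y^k}(y^k_i),\qquad\phi_k(h)=\sum_i\min\{\rho_i(k),h\}-h,\qquad J_k=J(y^k,E-y^k).$$

*Step 1: choosing $K$ indices.* Each $\rho_i(l)$ is a maximum, and it is witnessed by at most one other entry of $E$ once we fix a maximizer. Join $l$ to its at most $n$ witnesses. The resulting graph has at most $nN$ edges, so it has an independent set $I$ of size at least $N/(2n+1)$.

For distinct $k,l\in I$, deleting $y^k$ does not change $J_l$. So if $J_l$ is nonempty, its left endpoint belongs to $H(E-y^k)$ and therefore lies outside $J_k$. It follows that the intervals $J_k$, $k\in I$, are pairwise disjoint. They also avoid $H_0$.

Give each $k\in I$ a label. If $J_k$ is empty, the label is a coordinate maximizing $\rho_i(k)$. If $J_k=[h_k^-,h_k^+]$, the label consists of the component of $\mathbb R\setminus H_0$ containing $J_k$ and the set
$$U=\{i:\rho_i(k)\ge h_k^-\}.$$
This set is nonempty because $\max_i\rho_i(k)\in J_k$. By the choice of $N$, some $K$ indices share a label. Renumber them $1,\dots,K$.

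*Step 2: mixed points.* For $\mathbf k\in[K]^n$, let $y^{\mathbf k}=(y_1^{k_1},\dots,y_n^{k_n})$. Suppose that $\mathbf k$ is not constant, let $k$ be one of its entries, and let $S=\{i:k_i=k\}$. For $i\notin S$, the list $E-y^{k_i}$ contains $y^k$. So (1) and the cover of $\mu_S$ give some $h\in H_0$ with
$$\ln w(y^{\mathbf k})-2\gamma'\ \le\ \sum_{i\in S}\min\{\rho_i(k),h\}-h+\sum_{i\notin S}\rho_i(k_i).\tag{2}$$

*Step 3: a rescaling.* We find numbers $\alpha_i(k)$ such that
$$\ln w(y^k)\ge\gamma+\sum_i\alpha_i(k),\qquad\ln w(y^{\mathbf k})\le2\gamma'+\sum_i\alpha_i(k_i)\tag{3}$$
for all $k\in[K]$ and all nonconstant $\mathbf k$.

First suppose that the intervals are empty, with common label $i_0$. Put $\alpha_{i_0}(k)=0$, and $\alpha_i(k)=\rho_i(k)$ for $i\ne i_0$. The first inequality in (3) holds because $\rho_{i_0}(k)\notin J_k$. The second follows from (2) with $k=k_{i_0}$.

Now suppose that the intervals are nonempty, and number them from left to right. We have $\phi_k(h_k^-)=\phi_k(h_k^+)=\ln w(y^k)-\gamma$ and $h_k^+\ge\max_i\rho_i(k)$. Hence
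$$h_k^+-h_k^-=\sum_i(\rho_i(k)-h_k^-)^+.$$
Let $\mathbf u$ be the unit vector of some coordinate in $U$. Define vectors $\theta^\pm(k)\in\mathbb R^n$ by $\theta^-(1)=h_1^-\mathbf u$ and
$$\theta_i^+(k)=\theta_i^-(k)+(\rho_i(k)-h_k^-)^+,\qquad\theta^-(k+1)=\theta^+(k)+(h_{k+1}^--h_k^+)\mathbf u.$$
The sequence $\theta^-(1),\theta^+(1),\theta^-(2),\dots$ is coordinatewise nondecreasing and vanishes outside $U$. The coordinates of $\theta^\pm(k)$ sum to $h_k^\pm$. Put
$$\alpha_i(k)=\rho_i(k)-\theta_i^+(k)=\min\{\rho_i(k),h_k^-\}-\theta_i^-(k).$$
Then $\sum_i\alpha_i(k)=\phi_k(h_k^-)$, which gives the first inequality in (3).

For the second, apply (2) with $k=\max_{i\in U}k_i$. The level $h\in H_0$ lies either above all $K$ intervals or below all of them.

If it lies above, the right side of (2) is at most $\sum_i\rho_i(k_i)-h_K^+$. This is at most $\sum_i\alpha_i(k_i)$, since $\sum_i\theta_i^+(k_i)\le h_K^+$.

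If it lies below, then raising $h$ to $h_k^-$ cannot decrease the right side of (2), because $S$ meets $U$. At $h=h_k^-$, the right side equals
$$\sum_{i\in S}\alpha_i(k)+\sum_{i\notin S}\big(\rho_i(k_i)-\theta_i^-(k)\big).$$
Every $i\notin S$ has $i\notin U$ or $k_i<k$, and in both cases $\theta_i^-(k)\ge\theta_i^+(k_i)$. This proves (3).

*Step 4: a ladder.* Let
$$f_{i,k}(s)=\mathbf 1[s=y_i^k]\,e^{-\alpha_i(k)}/\mu_i(y^k_i),$$
and consider the matrix
$$B_{ab}=\mathbb E\Big[f_{1,a}(X_1)\,f_{2,b}(X_2)\prod_{i\ge3}\sum_{k\in[K]}f_{i,k}(X_i)\Big]=\sum_{\mathbf k:\ k_1=a,\ k_2=b}w(y^{\mathbf k})\,e^{-\sum_i\alpha_i(k_i)}.$$
By (3), $B_{aa}\ge e^\gamma$, and $B_{ab}\le K^ne^{2\gamma'}=64^{-K}e^\gamma$ for $a\ne b$. Reweight each coordinate $i\ge3$ by $\sum_kf_{i,k}$, and divide each row by its diagonal entry. Lemma 2.3 now gives a ladder of height $L+1$, a contradiction. ∎

**A fractional cover.** Let $\pi$ be any distribution on $\operatorname{supp}\mu$, and draw the entries of $E$ independently from $\pi$. By Claim 3.4 and symmetry, $y^N$ is caught by the other entries with probability at least $1/N$. So there are a list $F$ and a level $h\in H(F)$ with
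$$\Pr_{x\sim\pi}[h\in J(x,F)]\ge p:=\frac1{N(N+|H_0|)}.$$
There are finitely many pairs $(F,h)$. By the minimax theorem, there is a random pair $(F,h)$ such that $\Pr[h\in J(x,F)]\ge p$ for every support point $x$.

**Rounding.** Put $\bar g_i=\mathbb E_F[g_i^F]/(2^nN)$, a positive function of mean at most one. Let $\Lambda=2^{n+1}nN/p$, and fix a support point $x$. By Markov's inequality, with probability at least $1-p/2$ we have $g_i^F(x_i)\le\Lambda\bar g_i(x_i)$ for all $i$. Hence, with probability at least $p/2$, the random level $h$ lies in the compact interval
$$\bar J(x)=\{h:\ \ln w(x)\le\gamma+n\ln\Lambda+\phi_x^{\bar g}(h)\}.$$
At most $2/p$ of these intervals can therefore be pairwise disjoint. Repeatedly choose the leftmost right endpoint of an interval that has not yet been hit. This gives at most $2/p$ levels that hit every $\bar J(x)$.

These levels and $\bar g$ form a cover, with
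$$r_n\le2/p=O_n\big((Lr')^2\big),\qquad\gamma_n=\gamma+n\ln\Lambda=2\gamma'+O_n(L+\log r').$$
This completes the induction, and proves Lemma 3.3 and Theorem 1.2. ∎

## 4 Simple Mechanisms

### 4.1 Ladders Force a Revenue Gap

We prove Theorem 1.3(1) by placing the construction of Hart and Nisan [HN19], which uses points on concentric shells, on a ladder.

Let $Y_i,Y_j$ be a ladder of height $K$, and let $m=\lfloor K^{1/3}\rfloor$. Identify $k\in[m^3]$ with $(s,t)\in[m^2]\times[m]$ in lexicographic order, and put
$$x^k=\Big(\cos\frac tm,\ \sin\frac tm\Big),\qquad q^k=\Big(\frac12+\frac s{2m^2}\Big)x^k,\qquad q^0=0.$$
For all $0\le l<k$ we have $(q^k-q^l)\cdot x^k\ge1/(6m^2)$. Indeed, if $q^l$ is shorter than $q^k$, their lengths differ by at least $1/(2m^2)$. Otherwise the expression is at least $\frac12(1-\cos\frac1m)\ge1/(6m^2)$.

Relabel $Y_i=k$ as $2^kx^k_1$ and $Y_j=k$ as $2^kx_2^k$. Give value zero to the levels above $m^3$ and to all other items. Since $\Pr[2^{\max\{Y_i,Y_j\}}\ge\tau]\le8/\tau$ for all $\tau>0$, both $\mathrm{SRev}$ and $\mathrm{BRev}$ are at most $16$.

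Offer $q^k$ at price $2^k/(7m^2)$. When $Y_i=Y_j=k\le m^3$, the buyer strictly prefers option $k$ to every cheaper option. Thus
$$\mathrm{Rev}\ge\sum_{k\le m^3}2^{-k-1}\cdot\frac{2^k}{7m^2}=\frac m{14}.\qquad∎$$

### 4.2 SRev is $O(nL)$-approximate

We use the approximate marginal mechanism lemma of [LPS24, Lemma 2.5]. It holds for every distribution over monotone subadditive valuations $v$ and every partition of the items into sets $A$ and $B$. It states that the optimal revenue is at most $2\mathbb E[v(A)]$ plus twice the optimal revenue from selling $B$ alone.

Let $X_i=v(\{i\})$. As in [HN17, CDW16], condition on the buyer's favorite item $i$, which can only help the seller. Apply the lemma with $B=\{i\}$, so that $v(A)\le Z$. Averaging over the favorite item gives
$$\mathrm{Rev}\le2\sum_iR_i+2\,\mathbb E[Z].\tag{4}$$

Now $Z\le\sum_{i<j}\min\{X_i,X_j\}$. After rescaling the values, Lemma 2.4 gives $\mathbb E[\min\{X_i,X_j\}]=O(L)(R_i+R_j)$. Hence
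$$\mathrm{Rev}=O(nL)\sum_iR_i=O(n^2L)\max_iR_i,$$
which proves Theorem 1.3(2). ∎

### 4.3 Bounded Menus are $(1-\varepsilon)$-approximate

We prove Theorem 1.3(3). We follow the plan used for independent items in [BGN17], which is to discretize part of the type space and compress the menu along the axes. Lemma 2.4 takes the place of independence.

We use the discounting argument attributed to Nisan in [BBHM08]. Suppose that type $y$ chooses $(q,p)$ from a menu, and that type $x$ chooses $(q',(1-\varepsilon)p')$ after all prices are multiplied by $1-\varepsilon$. Adding the two incentive constraints gives $(q-q')\cdot(y-x)\ge\varepsilon(p-p')$. Hence
$$p'\ge p-\|x-y\|_1/\varepsilon.\tag{5}$$

Fix $X\in\mathcal C$, scaled so that $\mathrm{SRev}=1$.

**Claim 4.1.** *There is a function $\tilde X$ of $X$ with $\mathbb E\|X-\tilde X\|_1\le3\varepsilon^2$ whose support has at most $m=m(n,L,\varepsilon)$ points off the coordinate axes.*

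*Proof.* By Lemma 2.4, we can choose $\lambda=\lambda(n,L,\varepsilon)$ so that
$$2n\sum_{i<j}\ \sum_{k:\ \lambda_k^{ij}<\lambda}\lambda_k^{ij}\le\varepsilon^2.$$
Call $k$ heavy if $\lambda_k^{ij}\ge\lambda$ for some pair. There are at most $N=O(n^2L\log\frac1\lambda)$ heavy values of $k$, where we take $N\geq 1$. Let $\Lambda=2nN/\varepsilon^2$.

Leave types on the axes unchanged. For any other type $x$, define $k$ so that its second largest coordinate lies in $[2^k,2^{k+1})$.

If $k$ is heavy and $\max_ix_i<\Lambda2^k$, round each coordinate down to a multiple of $2^k/\Lambda$. This produces at most $N(\Lambda^2+1)^n$ points. Each $k$ has probability at most $2^{-k}$, so the expected error is at most $nN/\Lambda\le\varepsilon^2$.

Otherwise, keep one largest coordinate and set the others to zero. The error is at most $n2^{k+1}$. The values of $k$ that are not heavy contribute at most $\varepsilon^2$, by the choice of $\lambda$. The heavy ones contribute at most $2nN/\Lambda=\varepsilon^2$, because $\Pr[\max_iX_i\ge\Lambda2^k]\le1/(\Lambda2^k)$. ∎

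**Claim 4.2.** *A distribution with at most $m$ support points off the axes has an optimal menu with at most $m+n(4m+2)$ non-null options.*

*Proof.* Take a finite optimal menu. Let $z^a$ be the off-axis types, and let $(q^a,p^a)$ be the options they choose. The utility of the type with value $s$ on axis $i$ is convex and piecewise linear in $s$, so it can be written as
$$u_i(s)=\int(s-\sigma)^+\,d\kappa_i(\sigma),$$
where $\kappa_i$ is a finitely supported measure on $\mathbb R_+$ of mass at most one. This type pays $\int_{[0,s]}\sigma\,d\kappa_i$.

Fix $i$. For each $a$, let $s_a\ge0$ minimize $u_i(s)-q_i^as$. The minimum is at least $-p^a$. The following at most $4m+2$ quantities are linear in $\kappa_i$:

- its total mass and the revenue from axis $i$;
- the numbers $u_i(z_i^a)$, $u_i(s_a)$, $\kappa_i[0,s_a)$ and $\kappa_i[0,s_a]$, for each $a$.

A basic solution of these linear equations gives a nonnegative measure $\tilde\kappa_i$ with at most $4m+2$ atoms that preserves all of them. Let $\tilde u_i$ be the corresponding utility. It has the same value and one-sided derivatives as $u_i$ at $s_a$. By convexity, $\tilde u_i(s)\ge q_i^as-p^a$ for all $s\geq 0$.

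The new menu keeps the options $(q^a,p^a)$. For every $i$ and every atom $\tau$ of $\tilde\kappa_i$, it also offers item $i$ alone, with probability $\tilde\kappa_i[0,\tau]$ and at price $\int_{[0,\tau]}\sigma\,d\tilde\kappa_i$.

Axis types gain nothing by switching to the options $(q^a,p^a)$, so the revenue from each axis does not decrease. Type $z^a$ gets utility $\tilde u_i(z_i^a)=u_i(z_i^a)$ from the new options for item $i$. This is at most her original utility, so her original option remains optimal. ∎

By (5), $\mathrm{Rev}(\tilde X)\ge(1-\varepsilon)(\mathrm{Rev}(X)-3\varepsilon)$. Take the small optimal menu for $\tilde X$, discount it, and apply (5) again. Since $\mathrm{Rev}(X)\ge1$, the result earns at least $(1-8\varepsilon)\mathrm{Rev}(X)$ on $X$. Rescaling $\varepsilon$ proves Theorem 1.3(3). ∎

### 4.4 Any Number of Items

The factor $n$ in Theorem 1.3(2) is necessary. Properly color the edges of the complete graph on $[n]$ with colors $1,\dots,n$. For each edge of color $c$, with probability $2^{-c}/n$ its two endpoints have value $2^c$ and all other items have value zero. With the remaining probability all values are zero. Then $\mathrm{SRev}\le2$, while offering each edge of color $c$ at price $2^c$ earns $(n-1)/2$. Every two-item marginal in the class generated by this distribution is a mixture of three products, so $L=O(1)$.

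The parameter $T$ accounts for this accumulation over many pairs.

*Proof of Theorem 1.5.* The bound $G\le2+2T$ is (4). For the converse, assume $G<\infty$. We will show that
$$T=O(GL\log^2n).\tag{6}$$
Theorem 1.3(1) gives $L=O(G^3)$. By relabeling, every class contains all product distributions. Independent equal-revenue items, truncated and discretized, then give $G=\Omega(\log n)$ [HN17]. So (6) implies $T=O(G^6)$.

**Heavy sets.** Fix $X\in\mathcal C$ with $\mathrm{SRev}=1$, and let $S_k=\{i:X_i\ge2^k\}$. Then
$$Z\le\sum_k2^k|S_k|\,\mathbf 1[|S_k|\ge2].$$
Call $k$ heavy for the pair $\{i,j\}$ if $\lambda_k^{ij}\ge n^{-4}$. By Lemma 2.4, each pair has at most $L'=O(L\log n)$ heavy scales, where we take $L'\ge1$. Call a set $S$ *$k$-heavy* if $|S|\ge2$ and $k$ is heavy for every pair in $S$.

The terms in which $S_k$ is not $k$-heavy contribute at most $n^3\cdot O(Ln^{-4}\log n)=O(L)$ to $\mathbb E[Z]$. Hence
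$$V:=\sum_k2^k\,\mathbb E\big[|S_k|\,\mathbf 1[S_k\text{ is }k\text{-heavy}]\big]\ \ge\ \mathbb E[Z]-O(L).$$

**A random instance and menu.** Let $t=\lceil\log_2(8n)\rceil$, and choose a residue modulo $t$ uniformly. Among the scales that have this residue and are heavy for some pair, keep each independently with probability $1/(6L')$. Let $\mathcal K$ be the set of kept scales.

Round each $X_i$ down to an element $X_i'$ of $\{0\}\cup\{2^k:k\in\mathcal K\}$. For every fixed $\mathcal K$, we have $X'\in\mathcal C$ and $\mathrm{SRev}(X')\le1$. Hence $\mathrm{Rev}(X')\le G$. For each $k\in\mathcal K$, offer every $k$-heavy set $S$ at price $2^k|S|/8$.

**Its revenue.** Fix a realization of $X$ and a scale $k$ for which $S=S_k$ is $k$-heavy. A *rival* is a scale below $k$ that is heavy for at least $3/8$ of the pairs in $S$. By double counting, there are at most $3L'$ rivals. Say that $k$ *succeeds* if $\mathcal K$ contains $k$ and none of its rivals. This has probability at least $1/(12L't)$.

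Suppose that $k$ succeeds. Under $X'$, every item of $S$ is worth at least $2^k$, and the items outside $S$ are worth at most $n2^{k-t}\le2^k/8$ in total. The buyer could buy $S$ at price $2^k|S|/8$, so the set $S'$ that she chooses satisfies
$$2^k|S\setminus S'|\le2^k/8+2^k|S|/8\le2^k|S|/4.$$
Thus $S'$ contains at least $3/4$ of the items of $S$, and hence at least $3/8$ of its pairs. The scale of the chosen option is heavy for these pairs and is not a rival, so it is at least $k$. The buyer therefore pays at least $\frac3{32}2^k|S_k|$.

For a fixed realization, the numbers $2^k|S_k|$ grow by a factor of at least $8$ from one successful scale to the next. So the payment is at least $3/64$ of their sum over all successful scales. Taking expectations gives $G=\Omega(V/(L't))$, which proves (6). ∎

## 5 Prophet Inequalities

The rule with threshold $\tau\ge0$ accepts the first value $X_i\ge\tau$. Randomizing the threshold, as [LPS24] do, cannot beat the best fixed threshold. We now prove Theorem 1.4.

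### 5.1 A Single Threshold is $O(n^2L\log n)$-competitive

Let $M=\max_iX_i$, and scale the values so that the best threshold earns $1$. Then $s\Pr[M\ge s]\le1$ for all $s$. In particular, each atom of $M$ contributes at most $1$ to $\mathbb E[M]$. Write $\mathbb E[Y;\mathcal E]$ for $\mathbb E[Y\mathbf 1_{\mathcal E}]$.

Scanning the positive atoms upward, form consecutive windows $I_k=[\tau_k,\tau_{k+1})$, $k\in[N]$, such that
$$4\le\mathbb E[M;\,M\in I_k]\le5\qquad\text{and}\qquad\mathbb E[M]\le5N+4.$$
Since $\mathbb E[M;\,M\in I_k]\le1+\ln(\tau_{k+1}/\tau_k)$, we have $\tau_{k+1}\ge2\tau_k$.

The threshold $\tau_k$ earns $M$ whenever exactly one value reaches it, and it earns at most $1$ in total. So the event that both $M$ and another value lie in $I_k$ contributes at least $3$ to $\mathbb E[M]$. Hence some ordered pair $i\ne j$ has
$$\mathbb E[X_j;\ X_i,X_j\in I_k]\ge3/n^2.$$
Fix a pair that works for at least $N/n^2$ windows. For these windows, put
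$$B_{ab}=\mathbb E[X_j;\ X_i\in I_a,\ X_j\in I_b].$$
Every entry satisfies
$$B_{ab}\le\mathbb E[M;\,M\in I_b]+\tau_{b+1}\Pr[M\ge\tau_{b+1}]\le6.$$
For $a>b$, we also have $B_{ab}\le\tau_{b+1}/\tau_a\le2^{b+1-a}$.

Divide each column by its diagonal entry, and keep every $t$-th of these windows, starting with the first, where $t=\lceil\log_2(128n^4)\rceil$. The resulting matrix satisfies Lemma 2.3 with $A=2n^2$. Therefore $N\le n^2tL$, and $\mathbb E[M]=O(n^2L\log n)$. ∎

### 5.2 Ladders Defeat Every Threshold

Since $P\ge1$, it suffices to consider a ladder of height $K\ge2$. Name its coordinates so that $i$ arrives before $j$, and reweight by $2^{(Y_i+Y_j)/4}$. The normalizing constant lies between $1$ and an absolute constant. After reweighting,
$$\Pr[Y_i=Y_j=k]=\Omega(2^{-k/2}),\qquad\Pr[Y_i=a,\,Y_j=b]=O\big(2^{-\max\{a,b\}/2}\,2^{-|a-b|/4}\big).$$

Set $X_i=2^{Y_i/2}/K$ and $X_j=2^{Y_j/2}$, and set all other values to zero. Then $\mathbb E[M]=\Omega(K)$ and $\mathbb E[X_i]=O(1)$.

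The threshold zero earns at most $\mathbb E[X_i]$. For any real $s$, the threshold $\tau=2^{s/2}$ earns at most
$$\mathbb E[X_i]+\mathbb E[X_j;\ X_i<\tau\le X_j]\ \le\ O(1)+\sum_{\substack{b\ge s\\ a<s+2\log_2K}}O\big(2^{-|a-b|/4}\big)=O(\log K).$$
Hence $P=\Omega(K/\log K)$. This completes the proofs of Theorems 1.4 and 1.1. ∎
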